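# NEAREST NEIGHBOR INVERSE REGRESSION WITH NEARLY AS MANY PREDICTORS AS OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

A $d$-dimensional response can be noisy and still determine the indices of a regression. We ask how large the sample size $n$ must then be relative to the number $p$ of predictors. Throughout, the predictors are normal apart from the indices, and their covariance matrix is unknown and unrestricted. Suppose the response has a density and $p/n\to\gamma\in(0,1)$. Hsing's nearest neighbor estimate is then inconsistent. After a diagonal correction it is consistent for $\gamma$ below an explicit constant and fails above it, while the minimal spanning tree works for all $\gamma<1$. For $s$-Hölder inverse regression curves on the unit cube, uniform consistency is possible if and only if $n-p\gg p^{d/(d+2s)}$. We find the minimax rate, allowing residual noise, when $d\ge3$ or $p$ is of order $n$. For one index, no residual noise, a known response distribution and a Sobolev ellipsoid, we find the exact limit of the best attainable $R^2$ across this transition.

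*Key words and phrases.* Dimension reduction, minimax rate, nearest neighbor graph, Pinsker's constant, sliced inverse regression.

## 1. Introduction

Inverse regression reduces the dimension of a predictor by studying how it varies with the response. Li (1991) did this by slicing the range of a scalar response. Hsing (1999) replaced slices by nearest neighbor pairs, which allows a response of any dimension, and showed that the effective dimension reduction (e.d.r.) space is still estimated at the rate $n^{-1/2}$.

A multidimensional response brings a further possibility. In Li's model $Y=g(U,\varepsilon)$, where $U$ is the vector of indices, the map $g$ can now be one-to-one. An example is $Y=(U+\varepsilon,\,U^3-\varepsilon)$. Neighboring responses then have nearly equal indices, so each pair of neighbors gives a nearly exact linear equation for the e.d.r. space. This paper asks how many observations are needed in that situation and near it.

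Let $(X_i,Y_i)$, $1\le i\le n$, be iid copies of $(X,Y)\in\mathbb R^p\times\mathbb R^d$. The number $K$ of indices and the dimension $d$ are fixed, while $p$ may grow with $n$. We assume $K<p<n$ and write $q=p-K$ and $m=n-p$. The basic assumption is the following.

**(M)** For some nonsingular matrix $T$ and some vector $\mu$, we have $T(X-\mu)=(U',V')'$. Here $U\in\mathbb R^K$ is square integrable with $\operatorname{var}(U)\ge I_K$, and $V\sim N(0,I_q)$ is independent of $(U,Y)$.

Nothing is known about $T$ and $\mu$. The e.d.r. space $\mathscr E$ is spanned by the first $K$ rows of $T$. Assumption (M) implies Hsing's conditions (SIRa) and (SIRb), and it follows from (SIRa) when $X$ is nondegenerate normal. Write
$$U=\nu(Y)+\xi,\qquad \nu(y)=E(U\mid Y=y).$$
The response determines the indices exactly when $\xi=0$.

Let $\mathbf X,\mathbf U,\mathbf V$ be the data matrices, with one row per observation. Let $\mathbf C$ be the $n\times n$ centering matrix and $e_1,\dots,e_n$ the coordinate vectors. Let $Y_{i*}$ be the nearest neighbor of $Y_i$, and put $D_j=\#\{i:i*=j\}$. When the sample covariance is used for standardization, Hsing's estimate $\hat{\mathscr E}_H$ is spanned by the solutions of
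$$\mathbf X'\mathbf{CAC}\mathbf Xb=\lambda\,\mathbf X'\mathbf C\mathbf Xb,\qquad \mathbf A=\tfrac12\sum_i(e_ie_{i*}'+e_{i*}e_i'),\tag{1}$$
that belong to the $K$ largest eigenvalues.

Now let $\mathbf W$ be a nonnegative definite matrix determined by the responses, with $\mathbf W\mathbf 1=0$. Let $\hat{\mathscr E}(\mathbf W)$ be spanned by the solutions of
$$\mathbf X'\mathbf W\mathbf Xb=\lambda\,\mathbf X'\mathbf C\mathbf Xb\tag{2}$$
that belong to the $K$ smallest eigenvalues. A tie is resolved by a uniformly random choice within the eigenspace, relative to the inner product $\mathbf X'\mathbf C\mathbf X$. The nearest neighbor version is
$$\mathbf W_{NN}=\sum_i(e_i-e_{i*})(e_i-e_{i*})'=2(I-\mathbf A)+\operatorname{diag}(D_i-1).\tag{3}$$
Thus $\hat{\mathscr E}(\mathbf W_{NN})$ differs from $\hat{\mathscr E}_H$ by a diagonal correction. We also use $\mathbf W_{MST}=\sum(e_i-e_j)(e_i-e_j)'$, summed over the edges of the Euclidean minimal spanning tree of the responses.

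Two issues motivate this work. First, Hsing suggested replacing the nearest neighbor graph by other random graphs, and one would like to know what can be gained. We show that the choice decides how large $p/n$ may be. Second, if a graph can take $p/n$ close to one, the relevant quantity becomes the surplus $n-p$. We determine how large a surplus any method needs.

The closest earlier results are these.

- Lin, Zhao and Liu (2018) showed that $p/n\to0$ is the condition for consistency of sliced inverse regression in their setting. Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023) found minimax rates, with emphasis on weak signals.
- In canonical correlation analysis, which corresponds to a known finite-dimensional space of curves $\nu$, Ma and Li (2020) showed how the error shrinks as the correlations approach one. Their risk bounds assume that $n$ is at least a constant multiple of the dimensions. Bao, Hu, Pan and Zhou (2019) studied sample canonical correlations in the proportional regime.
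- For a scalar, noiseless, monotone single-index model with fixed $p$, Kereta and Klock (2021) and Lanteri, Maggioni and Vigogna (2022) obtained errors of order $n^{-1}$, up to logarithms, without normality.

We know of no earlier result that locates the thresholds found here. The devices themselves are familiar. Differences of predictors with close responses appear in Hsing and Carroll (1992) and Li, Zha and Chiaromonte (2005). Fitting the predictors by functions of the response appears in Bura and Cook (2001) and Cook and Forzani (2008). Other borrowed ideas are credited where they are used. The results are stated in Section 2 and proved in the remaining sections.

## 2. Main results

Let $\Delta(\hat{\mathscr E})$ be the sine of the largest principal angle between a $K$-dimensional estimate $\hat{\mathscr E}$ and $\mathscr E$, in the inner product $\operatorname{var}(X)$. This is half of Hsing's distance between the standardized spaces.

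The first result involves the constant $\kappa_1$ from Hsing's central limit theorem [his equation (35)]. With $S(x;r)$ the ball of center $x$ and radius $r$ in $\mathbb R^d$, put
$$\kappa_1=1+\int\exp\{-\operatorname{vol}(S(0;|x|)\cup S(x;|x|))\}\,dx,\qquad \gamma_d=\frac{3-\kappa_1}{2}.$$
Thus $\gamma_1=2/3$, $\gamma_2=0.689\ldots$, and $\gamma_d\to3/4$ as $d\to\infty$.

**THEOREM 1.** *Assume (M). Suppose that the law of $(U,Y)$ is fixed, $Y$ has a density, $\xi=0$ and $p/n\to\gamma\in(0,1)$.*

*(a) $\Delta(\hat{\mathscr E}_H)$ does not tend to $0$ in probability.*

*(b) If $\gamma<\gamma_d$, then $\Delta(\hat{\mathscr E}(\mathbf W_{NN}))\to0$ in probability. If $\gamma>\gamma_d$, all principal angles between $\hat{\mathscr E}(\mathbf W_{NN})$ and $\mathscr E$ tend to $\pi/2$ in probability.*

*(c) $\Delta(\hat{\mathscr E}(\mathbf W_{MST}))\to0$ in probability.*

No smoothness of $\nu$ is assumed. The proof, given in Section 3, shows that $\gamma_dn$ is asymptotically the number of independent equations that the nearest neighbor graph supplies.

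To go on to $p/n\to1$ we use smoothness. Fix $s>0$ and a constant $L$, sufficiently large in terms of $K,d,s$. For $0\le\sigma\le1/2$, let $\mathscr P(p,\sigma)$ consist of the laws satisfying (M) for which

- $Y\in[0,1]^d$;
- each coordinate of $\nu$ has Hölder norm of order $s$ at most $L$;
- $E|\xi|^4\le\sigma^4$.

The Hölder norm bounds the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest of these.

Divide the cube into as many equal subcubes as possible, and at least one, subject to the piecewise polynomials of degree less than $s$ having dimension at most $m/8$. Let $\mathbf W_s$ be the residual projection for least squares regression on these functions of the $Y_i$.

**THEOREM 2.** *Let $p$ and $\sigma$ depend on $n$, and put*
$$\rho_n^2=\frac{p}{n-p}\Big(\sigma^2+(n-p)^{-2s/d}\Big).$$

*(a) $\Delta(\hat{\mathscr E}(\mathbf W_s))=O_P(\rho_n)$ uniformly over $\mathscr P(p,\sigma)$.*

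*(b) If $d\ge3$ or $\liminf p/n>0$, then*
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\hat{\mathscr E}}\ \inf_{P\in\mathscr P(p,\sigma)}P\{\Delta(\hat{\mathscr E})\le c(\rho_n\wedge1)\}=0 .$$

*Consequently, for every $d$, uniformly consistent estimation is possible if and only if*
$$\frac{\sigma^2p}{n-p}\to0\quad\text{and}\quad\frac{n-p}{p^{d/(d+2s)}}\to\infty .$$

The last assertion follows from (a) and (b), since $p/n\to0$ implies $\rho_n\to0$. The term $\sigma^2p/(n-p)$ is the familiar risk of least squares [see Mourtada (2022)], and the other term is the price of not knowing $\nu$.

For fixed $p$, $\sigma=0$ and $d\ge3$, the minimax rate is $n^{-1/2-s/d}$. Hsing showed that the spacing $n^{-1/d}$ of the responses does not spoil the root-$n$ rate; here it improves that rate. We do not claim that (a) is sharp when $d\le2$ and $p=o(n)$. The two parts are proved in Sections 4 and 5.

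For ellipsoids the transition can be described exactly. Let $K=1$ and $\xi=0$. Let $Y$ have a known law $G$, and let $1,\varphi_1,\varphi_2,\dots$ be a known, uniformly bounded orthonormal system in $L^2(G)$. For $\beta,Q>0$, let $\mathscr S(p)$ consist of the laws satisfying (M) with
$$U=\sum_{j\ge1}\theta_j\varphi_j(Y),\qquad\sum_j\theta_j^2=1,\qquad\sum_jj^{2\beta}\theta_j^2\le1+Q .$$
For the cosine basis on the cube, ordered by frequency, this is a Sobolev ellipsoid of smoothness $s=\beta d$. Let $R^2=1-\Delta^2$ be Li's squared correlation between the estimated and the true index.

**THEOREM 3.** *Suppose that $m\to\infty$ and $m\log m=o(n)$. Put*
$$t_n=C_\beta Q\,\frac{n}{m^{2\beta+1}},\qquad C_\beta=(2\beta+1)\Big(\frac{\beta}{\beta+1}\Big)^{2\beta}.$$
*There is an estimate, not depending on $Q$, such that for every $\epsilon>0$,*
$$\sup_{\mathscr S(p)}P\{(1-R^2)/R^2>(1+\epsilon)t_n\}\to0 .$$
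*For every sequence of estimates and every $\epsilon>0$,*
$$\sup_{\mathscr S(p)}P\{(1-R^2)/R^2>(1-\epsilon)t_n\}\to1 .$$

In particular, if $n-p\sim x\,p^{1/(2\beta+1)}$ with $x>0$, the best $R^2$ that can be guaranteed tends to
$$\frac{x^{2\beta+1}}{x^{2\beta+1}+C_\beta Q}.$$
The proof is in Sections 6 and 7.

We close with a remark on the lower bounds. When $p/n\to1$, they use laws for which $\operatorname{var}(X)$ may be ill-conditioned. For an estimate that is equivariant under affine maps of $X$, as all those in this paper are, the law of the loss does not depend on $T$. For such estimates the lower bounds therefore hold already with $T=I$. We make no claim about methods that use prior knowledge of $\operatorname{var}(X)$.

## 3. The threshold for a graph

Below, $c$ and $C$ are positive constants whose values may change, and "whp" means with probability tending to one. Matrix norms are spectral, or Frobenius when marked $F$. Uniform statements are proved along arbitrary sequences of laws, and we pass to subsequences freely.

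By equivariance, we take $T=I$ and $\mu=0$ when analyzing an estimate. Write $b=(a,\delta)$, so that $\mathbf Xb=\mathbf Ua+\mathbf V\delta$. Then
$$\Delta(\hat{\mathscr E})=\sup_{0\ne b\in\hat{\mathscr E}}\frac{|\delta|}{\{\operatorname{var}(a'U)+|\delta|^2\}^{1/2}}\le\sup_{0\ne b\in\hat{\mathscr E}}\frac{|\delta|}{|a|}.\tag{4}$$

**LEMMA 4.** *Let $\mathbf V$ be an $n'\times q$ standard normal matrix with $n'\ge q$.*

*(a) With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt q+t$ of $\sqrt{n'}$.*

*(b) Suppose that $v=\mathbf V\delta\ne0$ is determined by the column space $\operatorname{col}(\mathbf V)$ and by variables independent of $\mathbf V$. Then $|v|^2/|\delta|^2\sim\chi^2_{n'-q+1}$, independently of $v$.*

PROOF. Part (a) is in Davidson and Szarek (2001). For (b), condition on $\operatorname{col}(\mathbf V)$ and the independent variables. Write $\mathbf V=\mathbf O\mathbf M$, where $\mathbf O$ is an orthonormal basis of $\operatorname{col}(\mathbf V)$ with first vector $v/|v|$.

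The matrix $\mathbf M'\mathbf M=\mathbf V'\mathbf V$ is Wishart and independent of $\operatorname{col}(\mathbf V)$. The conditional law of $\mathbf M$ is invariant under left rotations. Hence $\mathbf{MM}'$ has the same Wishart law. Finally $|\delta|^2/|v|^2=((\mathbf{MM}')^{-1})_{11}$, whose reciprocal is $\chi^2_{n'-q+1}$. □

In Theorems 1 and 2 we have $\mathbf U'\mathbf C\mathbf U/n=\operatorname{var}(U)+o_P(1)$. If $\limsup p/n<1$, then whp
$$c|b|^2\le|\mathbf C\mathbf Xb|^2/n\le C|b|^2\quad\text{for all }b.\tag{5}$$
The upper bound is immediate from Lemma 4(a). Projecting away from $\mathbf 1$ and $\operatorname{col}(\mathbf U)$ gives $|\mathbf{CX}b|\ge c\sqrt n|\delta|$. Together with $c\sqrt n|a|\le|\mathbf{CX}b|+C\sqrt n|\delta|$, this gives the lower bound.

We next recall some standard geometry. When $Y$ has a density, the nearest neighbor graph is almost surely a subgraph of the minimal spanning tree. Two edges of that tree meet at an angle of at least $\pi/3$, so its degrees are bounded in terms of $d$. In particular $\|\mathbf A\|$, $\|\mathbf W_{NN}\|$ and $\|\mathbf W_{MST}\|$ are bounded.

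**LEMMA 5.** *Under the assumptions of Theorem 1:*

*(a) $\operatorname{tr}(\mathbf U'\mathbf W\mathbf U)=o_P(n)$ for $\mathbf W=\mathbf W_{NN}$ and $\mathbf W=\mathbf W_{MST}$;*

*(b) the nearest neighbor graph has $(\gamma_d+o_P(1))n$ distinct edges;*

*(c) $\sum_i(D_i-1)^2|U_i|^2$ is not $o_P(n)$.*

PROOF. (a) It suffices to treat the tree. Since its degrees are bounded, approximation in $L^2$ reduces the claim to the case where $\nu$ is bounded and uniformly continuous.

For $\eta>0$, the number of tree edges longer than $\eta$ is one less than the number of components of the graph that joins responses within distance $\eta$. Covering a large ball by finitely many sets of diameter $\eta$ shows that this number is $o_P(n)$. Let $\eta\downarrow0$.

(b) This is classical; see Henze (1987). Let $y$ be a Lebesgue point of the density $g$ of $Y$, with $g(y)>0$. The points $(ng(y))^{1/d}(Y_j-y)$ converge to a unit Poisson process, in total variation on bounded sets. So, given $Y_1=y$, the probability that $Y_1$ and $Y_{1*}$ are each other's nearest neighbor tends to $\kappa_1-1$.

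Moving one point changes the number of such pairs by a bounded amount. By the Efron–Stein inequality, that number is $((\kappa_1-1)/2+o_P(1))n$. Subtracting it from $n$ gives the number of distinct edges.

(c) The same Poisson limit gives $\liminf P(D_1\ge2\mid Y_1=y)>0$ for almost every $y$. By Fatou's lemma, the bounded variable $n^{-1}\sum_iI(D_i\ge2)(|U_i|^2\wedge1)$ has mean bounded away from zero. □

PROOF OF THEOREM 1. We may assume $EU=0$.

*Part (a).* Suppose that $\Delta(\hat{\mathscr E}_H)\to0$ in probability. Take eigenvectors $b_l=(a_l,\delta_l)$, $l\le K$, of (1) that span the estimate and are orthonormal for $\mathbf X'\mathbf{CX}/n$. By (4) and (5), $\delta_l=o_P(1)$, and the $a_l$ are asymptotically orthonormal for $\operatorname{var}(U)$.

Lemma 5(a) gives $\mathbf U'\mathbf{CAC}\mathbf U/n\to\operatorname{var}(U)$, so the $K$ eigenvalues tend to $1$. The last $q$ rows of (1) now give
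$$\|\mathbf V'\mathbf C(\mathbf A-I)\mathbf{CU}\|_F=o_P(n).$$
Since $\mathbf V$ is independent of $(\mathbf U,\mathbf A)$, the square of the left side is $(1+o_P(1))\,q\,\|\mathbf C(\mathbf A-I)\mathbf{CU}\|_F^2$. Hence $\|\mathbf C(\mathbf A-I)\mathbf{CU}\|_F=o_P(\sqrt n)$.

Put $\mathbf D=\operatorname{diag}(D_i-1)$. By (3), $2(\mathbf A-I)=\mathbf D-\mathbf W_{NN}$. Lemma 5(a) gives
$$\|\mathbf W_{NN}\mathbf U\|_F=o_P(\sqrt n),\qquad \mathbf 1'\mathbf{DU}=\sum_i(U_{i*}-U_i)'=o_P(n).$$
Also $\bar U=o_P(1)$. It follows that $\|\mathbf{DU}\|_F^2=o_P(n)$, which contradicts Lemma 5(c).

*Consistency in (b) and (c).* In both cases the graph is a forest of bounded degree. For some $\eta>0$, it has at least $p+2\eta n$ edges whp.

Root each tree, and repeatedly cut off a minimal subtree with at least $1/\eta$ vertices. This deletes at most $\eta n$ edges and leaves components of bounded size. The Laplacian of the remaining forest has rank at least $p+\eta n$, and its nonzero eigenvalues are bounded below. Thus $\mathbf W$ dominates a constant multiple of a projection of that rank, determined by the responses. Lemma 4(a) gives $\mathbf V'\mathbf W\mathbf V\ge cnI$ whp.

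Testing (2) on the subspace $\{\delta=0\}$ and using Lemma 5(a) shows that its $K$ smallest eigenvalues are $o_P(1)$. So, uniformly over $b\in\hat{\mathscr E}(\mathbf W)$,
$$c\sqrt n|\delta|\le|\mathbf W^{1/2}\mathbf Xb|+|\mathbf W^{1/2}\mathbf Ua|=o_P(\sqrt n)\,|b| .$$
Consistency follows from (4).

*Failure in (b).* If $\gamma>\gamma_d$, the zero eigenspace of (2) has dimension at least $p-\operatorname{rank}\mathbf W_{NN}\ge cn$ whp. By (5), the map $b\mapsto a$ is bounded for the inner product $\mathbf X'\mathbf{CX}/n$. Each member of a uniformly random orthonormal $K$-frame in that eigenspace therefore has $|a|=O_P(n^{-1/2})$. By (5) again, $|a|=o_P(1)|b|$ uniformly on its span. □

## 4. Derivation of the rate

This section proves Theorem 2(a). Since $\Delta\le1$, we may assume $\rho_n\to0$, and then $m\to\infty$. Put $\mathbf W=\mathbf W_s$ and $\tau=\sigma+m^{-s/d}$. Taylor approximation on each subcube, and Chebyshev's inequality for $\sum|\xi_i|^2$, give
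$$\|\mathbf{WU}\|_F\le\sqrt n\,\{(1+o_P(1))\sigma+Cm^{-s/d}\}.\tag{6}$$
Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of (2).

*Case 1: $p\le n/100$.* Testing on $\{\delta=0\}$ gives $\lambda_K\le1/4+o_P(1)$ and $\lambda_K=O_P(\tau^2)$. Since $\operatorname{rank}\mathbf W\ge7n/8$, Lemma 4(a) shows that whp
$$\mathbf V'\mathbf W\mathbf V\ge0.69\,nI,\qquad\mathbf V'\mathbf C\mathbf V\le1.22\,nI .$$
An eigenvector with eigenvalue $\lambda\le\lambda_K$ satisfies
$$\mathbf V'(\mathbf W-\lambda\mathbf C)\mathbf V\delta=-\mathbf V'(\mathbf W-\lambda\mathbf C)\mathbf Ua .$$
Because $\mathbf V$ is independent of $(\mathbf U,\mathbf W)$, it follows that
$$|\delta|\le\frac3n\big(\|\mathbf V'\mathbf{WU}\|_F+\lambda_K\|\mathbf V'\mathbf{CU}\|_F\big)|a|=O_P\big(\tau\sqrt{q/n}\big)|a| .$$
The eigenvectors can be taken orthonormal for $\mathbf X'\mathbf{CX}/n$, so by (5) the bound extends to their span. Now apply (4).

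*Case 2: $p>n/100$.* Here $\tau\to0$. Center all data matrices and work in the $(n-1)$-dimensional space $\mathbf 1^\perp$, in which $\mathbf V$ is standard normal. Let $\mathbf R$ be the projection onto the orthogonal complement of $\operatorname{col}(\mathbf V)$. It is uniformly distributed, has rank $m+K-1$, and is independent of $(\mathbf U,\mathbf W)$.

The space $\mathscr F=\operatorname{col}(\mathbf U)+\ker\mathbf W$ has dimension at most $m/4$ for large $n$. Whp,
$$|\mathbf Rf|^2\ge c(m/n)|f|^2\quad\text{for all }f\in\mathscr F.\tag{7}$$
Indeed, by invariance we may fix $\mathbf R$ and take $\mathscr F$ to be the range of a standard normal matrix $\mathbf G$. Then apply Lemma 4(a) to $\mathbf{RG}$ and $\mathbf G$.

For any $b$, the vector $f=\mathbf V\delta-\mathbf{WX}b=(I-\mathbf W)\mathbf Xb-\mathbf Ua$ belongs to $\mathscr F$, and $\mathbf Rf=-\mathbf{RWX}b$. Hence (7) gives
$$|\mathbf V\delta|\le C\sqrt{n/m}\;|\mathbf{WX}b|\quad\text{for all }b.\tag{8}$$
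Taking $a=0$ shows that $\lambda_{K+1}\ge cm/n$.

To bound $\lambda_K$, consider the vectors
$$u(a)=\mathbf Ua-(I-\mathbf R)\mathbf{WU}a=(I-\mathbf W)\mathbf Ua+\mathbf{RWU}a,$$
which lie in $\operatorname{col}(\mathbf X)$. By (6), $|u(a)|\ge(1-o_P(1))\sqrt n|a|$. Also
$$|\mathbf Wu(a)|\le\|\mathbf{RWU}\|_F|a|=O_P(\tau\sqrt m)|a|,$$
since $E\mathbf R=(m+K-1)I/(n-1)$. Therefore $\lambda_K=O_P(\tau^2m/n)$, and whp there is no tie with $\lambda_{K+1}$.

For $b\in\hat{\mathscr E}(\mathbf W)$, (8) now gives $|\mathbf V\delta|\le O_P(\tau)|\mathbf Xb|$. Since $\tau\to0$, this implies $|\mathbf V\delta|\le O_P(\tau\sqrt n)|a|$. So whp $\hat{\mathscr E}(\mathbf W)=\{(a,\mathbf Ba):a\in\mathbb R^K\}$ for a matrix $\mathbf B$ with $\|\mathbf{VB}\|_F=O_P(\tau\sqrt n)$.

The image of the estimate under $\mathbf X$ is spanned by the $K$ lowest eigenvectors of $\mathbf W$ compressed to $\operatorname{col}(\mathbf X)$. Hence $\mathbf{VB}$ depends on $\mathbf V$ only through $\operatorname{col}(\mathbf V)$. Lemma 4(b), applied to each column, gives $\|\mathbf B\|_F=O_P(\tau\sqrt{n/m})=O_P(\rho_n)$. Apply (4) again. □

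## 5. Lower bounds

This section proves Theorem 2(b). Let $Y$ be uniform on the cube, and let $\nu_0(y)=(2\cos\pi jy_1)_{j\le K}$. Consider the laws with
$$U=\nu_0(Y)+(\eta,0,\dots,0)',\qquad X=(U_1+\delta'V,\,U_2,\dots,U_K,\,V')',\qquad\delta\in\mathbb R^q.\tag{9}$$
Here either $\eta=\sigma\varepsilon/2$ with $\varepsilon$ an independent standard normal variable, or $\eta=f(Y)$ with $f$ of Hölder norm at most $1/3$. These laws belong to $\mathscr P(p,\sigma)$. The data are equivalent to the responses, $\mathbf V$, and $Z=\mathbf V\delta+(\eta_i)_{i\le n}$.

If $\Delta(\hat{\mathscr E})<1$, the estimate contains a unique vector $(1,0,\dots,0,-\hat\delta')'$. The corresponding index is $U_1+(\delta-\hat\delta)'V$, so $\Delta\ge c(|\hat\delta-\delta|\wedge1)$. It is therefore enough to bound $|\hat\delta-\delta|$ from below, for each of the two terms of $\rho_n^2$ separately.

For the first term, take $\eta=\sigma\varepsilon/2$ and a centered normal prior on $\delta$ whose variance tends to infinity. The posterior covariance tends to $\sigma^2(\mathbf V'\mathbf V)^{-1}/4$. By Anderson's (1955) inequality, a centered normal law gives no translate of a centered ball more mass than the ball itself. So, in the limit, $|\hat\delta-\delta|^2$ is stochastically at least $(\sigma^2/4)\chi_q^2/\chi^2_{n-q+1}$, with independent chi-squares. This has order $\sigma^2p/m$, as required.

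For the second term we use a lemma. The use of the logarithmic Sobolev inequality to bound information follows Aras, Lee, Pananjady and Courtade (2019).

**LEMMA 6.** *Let $Z=\mathbf V\delta+\mathbf\Psi\zeta$, where the matrix $\mathbf\Psi$ is determined by the responses and $\zeta$ has iid coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. Fix $1\le k\le q$ and $r>0$, and let $\delta\sim N(0,r^2I_q/k)$. Assume that $\delta$, $\zeta$, $\mathbf V$ and the responses are independent.*

*Let $E$ be an event, determined by the responses, on which there are vectors $c_1,\dots,c_D$ such that*
$$\mathbf\Psi c_1,\dots,\mathbf\Psi c_D\text{ are orthonormal},\qquad n-D\le q-k,\qquad\sum_l|c_l|^2\le k/r^2 .$$
*Then, for every estimate and every $\epsilon<e^{-1/2}$,*
$$P(|\hat\delta-\delta|\le\epsilon r)\le P(E^c)+6/\log\{1/(\epsilon\sqrt e)\}.$$

PROOF. Work on $E$. Put $\mathbf L=\sum_lc_l(\mathbf\Psi c_l)'$. Then $\mathbf\Pi=\mathbf{\Psi L}$ is a projection of rank $D$, and $\mathbf L=\mathbf{L\Pi}$.

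Choose a $q\times k$ matrix $\mathbf O$ with orthonormal columns in the kernel of $(I-\mathbf\Pi)\mathbf V$, as a function of that matrix. Put $\mathbf M=\mathbf{LVO}$. Given the responses, $\mathbf{\Pi V}$ is independent of $\mathbf O$, so the conditional mean of $\|\mathbf M\|_F^2$ is $k\sum|c_l|^2\le k^2/r^2$.

Let $\vartheta=\mathbf O'\delta$. Reveal $\delta-\mathbf O\vartheta$, which is independent of $\vartheta$, and $\zeta+\mathbf M\vartheta$. Together these determine
$$Z=\mathbf V(\delta-\mathbf O\vartheta)+\mathbf\Psi(\zeta+\mathbf M\vartheta).$$
The Gaussian logarithmic Sobolev inequality [Gross (1975)] states that $\operatorname{Ent}(h^2)\le2(r^2/k)E|\nabla h|^2$ under the law of $\vartheta$. Apply it with $h^2$ the density of $\zeta+\mathbf M\vartheta$ at a fixed point, and integrate over that point. Each coordinate of $\zeta$ has Fisher information $\pi^2$. So the mutual information between $\vartheta$ and $\zeta+\mathbf M\vartheta$, given $\mathbf V$ and the responses, is at most $\pi^2r^2\|\mathbf M\|_F^2/(2k)$. Its average is $\mathscr I\le\pi^2k/2$.

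Every ball of radius $\epsilon r$ has prior probability at most $(\epsilon\sqrt e)^k$ for $\vartheta$. Fano's inequality for balls [Duchi and Wainwright (2013)] bounds the probability of estimating $\vartheta$ within $\epsilon r$ by $(\mathscr I+\log2)/[k\log\{1/(\epsilon\sqrt e)\}]$. This gives the claim. □

We apply the lemma with $f=\sum_j\zeta_j\psi_j$ and $\mathbf\Psi=(\psi_j(Y_i))$. Let $\chi$ be a smooth function that equals $1$ for $|x|\le1/4$ and vanishes for $|x|\ge1/2$. Let $c_0$ be a small constant. We may assume that $p/n$ converges.

*The case $p/n\to1$.* Divide the cube into $M$ equal subcubes, with $4(m+K)\le M\le Cm$. Place in each a rescaled copy $\psi_j$ of $\chi$, of height $c_0M^{-s/d}$. Then $f$ has Hölder norm at most $1/3$.

Since $n/M\to\infty$, whp at least half of the subcubes contain $cn/M$ or more responses at which $\psi_j$ equals its height. Use $D=2(m+K)$ of these, with each $c_l$ a multiple of a coordinate vector. Then $|c_l|^2\le Cm^{1+2s/d}/n$. The lemma applies with $k=m+K$ and $r^2=cn/m^{1+2s/d}$, which is the required order.

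*The case $\lim p/n<1$.* Put $h=n^{-1/d}$, $h_\ell=2^{-\ell}h$ and $\bar s=\lfloor s\rfloor+1$. Use the functions
$$c_0h^s2^{-\ell\bar s}\chi(x)x^\alpha,\qquad x=(y-z)/h_\ell .$$
Here $0\le\ell\le n$, the multi-index satisfies $|\alpha|<\bar s$, and $z$ ranges over the points of a grid of mesh $h_\ell/(2\sqrt d)$ within distance one of the cube. At each level the supports have bounded overlap, so level $\ell$ contributes at most $Cc_02^{-\ell(\bar s-s)}$ to the Hölder norm of $f$. The total is at most $1/3$.

Let $r_{i1}\le r_{i2}\le\cdots$ be the distances from $Y_i$ to the other responses, divided by $h$ and truncated at $1$. Put $H_i=r_{i1}\cdots r_{i\bar s}$. We claim that whp, for every $i$, there is a vector $c_i$ with
$$\mathbf\Psi c_i=e_i,\qquad|c_i|\le Ch^{-s}/H_i.\tag{10}$$

Choose $\ell$ with $r_{i\bar s}/2<2^{-\ell}\le r_{i\bar s}$; whp $\ell\le n$ for all $i$. Choose $z$ within $h_\ell/4$ of $Y_i$. Fewer than $\bar s$ other responses lie at distance less than $h_\ell$ from $Y_i$, and $\chi(x)$ vanishes at all the remaining ones.

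For the $j$th of these close responses, take the affine function of $x$ that vanishes there and has unit gradient pointing toward $Y_i$. Its value at $Y_i$ is $2^\ell r_{ij}$. The product of these functions has degree less than $\bar s$ and bounded coefficients. Since $2^\ell r_{ij}\le2$ for all $j\le\bar s$, its value at $Y_i$ is at least $c\,2^{\ell\bar s}H_i$. Multiplying the product by $c_0h^s2^{-\ell\bar s}\chi(x)$ and normalizing proves (10).

Suppose $d\ge3$. Summing over sets of at most $\bar s$ other responses gives
$$EH_i^{-2}\le\sum_{j=0}^{\bar s}\Big(\int_{|x|<1}|x|^{-2}dx\Big)^j<\infty .$$
Use all $n$ vectors in (10), with $k=q$ and $r^2=c_1h^{2s}q/n$. By Markov's inequality, $P(E^c)\le Cc_1+o(1)$, which is as small as we please.

Suppose instead that $\lim p/n>0$. Keep only those $i$ with $r_{i1}\ge c_1$. Since $P(r_{i1}<c_1)\le Cc_1^d$, at most $q/2$ indices are discarded, with probability as close to one as we please. The lemma applies with $k=\lceil q/2\rceil$ and $r^2=c\,c_1^{2\bar s}h^{2s}$.

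In both cases $r^2$ has order $(p/m)m^{-2s/d}$. This completes the proof of Theorem 2. □

## 6. The exact constant

This section proves Theorem 3. The weights and the prior are those of Pinsker (1980), with the cutoff set by the surplus $m$ instead of by a noise level. We need the following form of the risk formula for minimum-norm interpolation [cf. Hastie, Montanari, Rosset and Tibshirani (2022)]. It is proved in Section 7.

**PROPOSITION 7.** *Let $m\to\infty$, and let $\mathbf\Gamma$ be a standard normal matrix with $(1+o(1))m$ rows. Let $l_j\in(0,1]$ be $O(m)$ numbers with $\sum l_j\sim m$ and $\sum l_j^2\sim\varrho m$, where $\varrho<1$. Put $w_j=1/l_j-1$.*

*Let the matrix $\mathbf\Phi$ and the vectors $r,\theta$ be deterministic, with $\|\mathbf\Phi'\mathbf\Phi-I\|\to0$ and $|\mathbf\Phi'r|\to0$. Put*
$$A=\sum(1-l_j)\theta_j^2+|r|^2,\qquad B=\sum(1-l_j)^2\theta_j^2+|r|^2,$$
*and assume that $B$ is bounded. If $\hat\theta$ minimizes $\sum w_j\vartheta_j^2$ subject to $\mathbf{\Gamma\Phi}\vartheta=\mathbf\Gamma(\mathbf\Phi\theta+r)$, then*
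$$|\mathbf\Phi(\hat\theta-\theta)-r|^2=\frac B{1-\varrho}+o_P(1),\qquad\sum w_j\hat\theta_j^2\le A+o_P(1).$$

Put $N=m(1+1/\beta)$ and $J=\lfloor\sqrt m\rfloor$. Let $l_j=1$ for $j\le J$, and $l_j=1-(j/N)^\beta$ for $J<j<N$. Then
$$\sum l_j\sim m,\qquad\sum l_j^2\sim\varrho m,\qquad 1-\varrho=1/(2\beta+1).\tag{11}$$
These relations persist if the indices $j\le J$ are omitted. Note also that $t_n=(2\beta+1)QN^{-2\beta}n/m$.

*The estimate.* Let $\mathbf\Phi$ be the centered matrix with entries $n^{-1/2}\varphi_j(Y_i)$, $j<N$. Let $\vartheta$ minimize $\sum w_j\vartheta_j^2$ among unit vectors with $\mathbf\Phi\vartheta\in\operatorname{col}(\mathbf{CX})$. Ties are broken by a rule that depends only on $\mathbf\Phi$ and this column space. The estimate is the line through the solution $\hat b$ of $\mathbf{CX}\hat b=\mathbf\Phi\vartheta$. It thus fits the sample exactly.

*The upper bound.* Work in $\mathbf 1^\perp$ with centered data, as in Section 4. The space $\operatorname{col}(\mathbf V)$ is distributed as the kernel of a standard normal matrix $\mathbf\Gamma$ with $m$ rows, independent of the responses. We may assume that the two are equal.

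Write $\mathbf U/\sqrt n=\mathbf\Phi\theta+r$, where $\theta$ here lists the coefficients with $j<N$. Choose $N'$ with $N'/m\to\infty$ and $N'\log N'=o(n)$. By the matrix Chernoff inequality [Tropp (2012)], the empirical Gram matrix of $N'$ uniformly bounded orthonormal functions tends to the identity in norm when $N'\log N'=o(n)$. Apply this to $1,\varphi_1,\dots,\varphi_{N'}$. The frequencies above $N'$ contribute $o_P(N^{-\beta})$ to $r$, by Markov's inequality. Hence
$$\|\mathbf\Phi'\mathbf\Phi-I\|=o_P(1),\qquad|\mathbf\Phi'r|=o_P(N^{-\beta}),\qquad|r|^2=\sum_{j\ge N}\theta_j^2+o_P(N^{-2\beta}).$$

Apply Proposition 7, conditionally on the responses, to $N^\beta\theta$ and $N^\beta r$. Since $\sum(j^{2\beta}-1)\theta_j^2\le Q$,
$$B\le\sum_{j>J}j^{2\beta}\theta_j^2+o_P(1)\le Q+o_P(1).$$
So the minimizer $\hat\theta$ subject to $\mathbf{\Gamma\Phi}\hat\theta=\mathbf{\Gamma U}/\sqrt n$ satisfies
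$$|\mathbf\Phi\hat\theta-\mathbf U/\sqrt n|^2\le\{(2\beta+1)Q+o_P(1)\}N^{-2\beta}.\tag{12}$$
In particular $|\hat\theta|\to1$. The proposition also gives
$$\sum w_j\hat\theta_j^2\le(1+Q)(JN)^{-\beta}+O_P(N^{-2\beta})=o_P(N^{-\beta}).\tag{13}$$

The vector $\hat\theta$ is not observable, so we compare it with $\vartheta$. The space over which $\vartheta$ is chosen is $\operatorname{span}(\hat\theta)+\ker(\mathbf{\Gamma\Phi})$. The two summands are orthogonal for the form $\sum w_jx_jy_j$.

Whp, every $z\in\ker(\mathbf{\Gamma\Phi})$ satisfies $\sum w_jz_j^2\ge c|z|^2$. To see this, note that by Lemma 4(a) the first $\lfloor m/4\rfloor$ columns of $\mathbf{\Gamma\Phi}$ have least singular value at least $c\sqrt m$, while $\|\mathbf{\Gamma\Phi}\|\le C\sqrt m$. So the norm of the first $\lfloor m/4\rfloor$ coordinates of $z$ is at most a constant times that of the others. For the others, $w_j\ge c$.

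Write $\vartheta=\alpha\hat\theta+z$, and let $\lambda=\sum w_j\vartheta_j^2$. By (13), $\lambda=o_P(N^{-\beta})$. Stationarity of the Rayleigh quotient in the direction $z$ gives
$$c|z|^2\le\sum w_jz_j^2=\lambda\,\vartheta'z\le\lambda|z| .$$
Hence $|z|=o_P(N^{-\beta})$ and $|\alpha|\to1$. So (12) also holds with $\vartheta/\alpha$ in place of $\hat\theta$.

Now $\sqrt n\,\mathbf\Phi\vartheta/\alpha=\mathbf U+\mathbf V\delta$, where $\hat b$ is proportional to $(1,\delta)$. The vector $\mathbf V\delta$ depends on $\mathbf V$ only through its column space. Lemma 4(b) and (12) yield
$$\frac{1-R^2}{R^2}=|\delta|^2=\frac{|\mathbf V\delta|^2}{\chi^2_{m+1}}\le(1+o_P(1))\,t_n .$$

*The lower bound.* Fix $\epsilon\in(0,1)$. Let
$$U=\varphi_1(Y)+\sum_{J<j<N}\theta_j\varphi_j(Y),\qquad X=(U+\delta'V,\,V')',$$
where the $\theta_j$ are independent, with
$$\theta_j\sim N(0,v/w_j),\qquad v=(1-\epsilon/2)(2\beta+1)QN^{-2\beta}/m .$$
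By (11) and Chebyshev's inequality,
$$\sum_{J<j<N}j^{2\beta}\theta_j^2=N^{2\beta}\sum(1-l_j)^2\theta_j^2\to(1-\epsilon/2)Q\tag{14}$$
in probability. Hence $\operatorname{var}(U)\to1$, and whp the law belongs to $\mathscr S(p)$ once $U$ is rescaled to unit variance. For an estimate spanned by $(1,-\hat\delta')'$ we have $(1-R^2)/R^2=|\hat\delta-\delta|^2/\operatorname{var}(U)$. Any other estimate has $R^2=0$.

In this part we do not center. Let $\mathbf\Phi$ have entries $n^{-1/2}\varphi_j(Y_i)$, $J<j<N$. Let $\operatorname{col}(\mathbf V)=\ker\mathbf\Gamma$, where $\mathbf\Gamma$ now has $m+1$ rows. Given $\mathbf V$ and the responses, we observe $Z=\mathbf V\delta+\sqrt n\,\mathbf\Phi\theta$.

The conditional mean of $\theta$ given $\mathbf{\Gamma\Phi}\theta$ is the interpolant $\hat\theta$ of Proposition 7, with $r=0$. Define $e$ by $\mathbf Ve=\sqrt n\,\mathbf\Phi(\theta-\hat\theta)$. Given $\mathbf V$ and the responses, $e$ is centered normal and independent of $\mathbf{\Gamma\Phi}\theta$. Observing $Z$ is equivalent to observing $\mathbf{\Gamma\Phi}\theta$ and $\delta+e$.

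Give $\delta$ a centered normal prior, and for each fixed $n$ let its variance tend to infinity. The posterior covariance of $\delta$ tends to that of $e$. By Anderson's inequality, the upper limit of $P(|\hat\delta-\delta|^2\le x)$ is at most $P(|e|^2\le x)$, uniformly over estimates.

Finally, Proposition 7, (14) and Lemma 4(b) give
$$|e|^2=(1-\epsilon/2+o_P(1))\,t_n .$$
So under a sufficiently diffuse prior, every estimate has $(1-R^2)/R^2>(1-\epsilon)t_n$ whp. The prior is concentrated on $\mathscr S(p)$ whp, and the second assertion of Theorem 3 follows. □

## 7. Interpolation from normal measurements

It remains to prove Proposition 7. We use Gordon's (1988) comparison theorem and its converse for convex sets [Thrampoulidis, Oymak and Hassibi (2015), Theorem 3].

Let $g$ be a standard normal vector, and let $\chi^2$ be an independent chi-square variable with as many degrees of freedom as $\mathbf\Gamma$ has rows. For a compact set $S$, put
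$$F=\min_{x\in S}|\mathbf\Gamma x|,\qquad F^*=\min_{x\in S}(\chi|x|-g'x)_+ .$$
The theorem states that $P(F<t)\le2P(F^*\le t)$, and that $P(F>t)\le2P(F^*\ge t)$ if $S$ is convex.

Call $x$ *admissible* if $g'x\ge\chi|x|$. Letting $t\downarrow0$ and exhausting by compact sets gives two consequences for closed sets.

(i) If $S$ whp contains no admissible point, then whp it misses $\ker\mathbf\Gamma$.

(ii) If $S$ is convex and whp contains an admissible point, then whp it meets $\ker\mathbf\Gamma$.

PROOF OF PROPOSITION 7. Put
$$x(h)=\mathbf\Phi h-r,\qquad u=u(h)=|x(h)|,\qquad f(h)=\sum w_j(\theta_j+h_j)^2,\qquad u_*^2=\frac B{1-\varrho}.$$
Then $\hat h=\hat\theta-\theta$ minimizes $f$ subject to $x(h)\in\ker\mathbf\Gamma$. The vector $\tilde g=(\mathbf\Phi'\mathbf\Phi)^{-1/2}\mathbf\Phi'g$ is standard normal, and $\chi=(1+o_P(1))\sqrt m$. Uniformly in $h$,
$$u^2=|h|^2+|r|^2+o(1)(1+u^2),\qquad g'x(h)=\tilde g'h+o_P(\sqrt m)(1+u).\tag{15}$$

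*Step 1: an upper bound for the minimum.* Fix $\eta>0$ and put $t^2=u_*^2+\eta$. Take
$$h_j=-(1-l_j)\theta_j+l_jt\tilde g_j/\sqrt m .$$
By Chebyshev's inequality and (15),
$$g'x(h)=(t+o_P(1))\sqrt m,\qquad u^2=B+\varrho t^2+o_P(1)=t^2-(1-\varrho)\eta+o_P(1).$$
So $x(h)$ is admissible whp. Moreover,
$$f(h)=\sum l_j(1-l_j)(\theta_j+t\tilde g_j/\sqrt m)^2=A-B+(1-\varrho)t^2+o_P(1)\le A+\eta+o_P(1).$$
Apply (ii) to the set $\{x(h):f(h)\le A+2\eta\}$. Since $\eta$ is arbitrary, $f(\hat h)\le A+o_P(1)$. This is the second assertion.

*Step 2: the norm at the minimum.* Fix $\mu\in[1/2,2]$. Put $l_j(\mu)=\mu/(\mu+w_j)$ and $L(\mu)=\sum l_j(\mu)$, so that $L(\mu)$ has order $m$. Let $x(h)$ be admissible, and put $\tau=u\sqrt m/L(\mu)$. By (15),
$$f(h)\ge f(h)+\mu(|h|^2+|r|^2-u^2)+2\mu\tau(\sqrt m\,u-\tilde g'h)-o_P(1)(1+u^2).$$
Minimize the right side coordinatewise in $h$, holding $u$ and $\tau$ fixed. The $j$th coordinate contributes
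$$\mu\{(1-l_j(\mu))\theta_j^2+2\tau(1-l_j(\mu))\theta_j\tilde g_j-\tau^2l_j(\mu)\tilde g_j^2\}.$$
Since $1-l_j(\mu)\le2(1-l_j)$, the sum $\sum(1-l_j(\mu))\theta_j\tilde g_j$ is $O_P(1)$. Also $\sum l_j(\mu)\tilde g_j^2=L(\mu)+O_P(\sqrt m)$. Thus, uniformly over admissible points,
$$f(h)\ge\Psi(\mu)-o_P(1)(1+u^2),$$
where
$$\Psi(\mu)=\mu\Big\{\sum(1-l_j(\mu))\theta_j^2+|r|^2+u^2\Big(\frac m{L(\mu)}-1\Big)\Big\}.$$

The derivative of $\mu(1-l_j(\mu))$ is $(1-l_j(\mu))^2$, and $L'(1)=\sum l_j(1-l_j)\sim(1-\varrho)m$. Hence
$$\Psi(1)=A+o(1)u^2,\qquad\Psi'(1)=(1-\varrho)(u_*^2-u^2)+o(1)u^2,\qquad|\Psi''(\mu)|\le C(1+u^2).$$

Fix $\epsilon>0$. If $|u^2-u_*^2|\ge\epsilon$, then $|u^2-u_*^2|\ge c_\epsilon(1+u^2)$, because $u_*$ is bounded. Take $\mu=1\pm\epsilon'$, with the sign of $u_*^2-u^2$ and with $\epsilon'$ small in terms of $\epsilon$. Taylor's formula gives an $\eta>0$ such that whp $f(h)>A+\eta$ for all admissible points with $|u^2-u_*^2|\ge\epsilon$.

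By (i), the closed set $\{x(h):f(h)\le A+\eta,\ |u(h)^2-u_*^2|\ge\epsilon\}$ misses $\ker\mathbf\Gamma$ whp. By Step 1, whp $f(\hat h)\le A+\eta$. Therefore $|u(\hat h)^2-u_*^2|<\epsilon$ whp, which is the first assertion. □
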